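# Self-testing Time-dependent Lattice Hamiltonians via Continuous Weak Measurements under a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Hamiltonian learning normally presuppose that the device consists of $n$ qubits and that its detectors measure the intended operators. We show that continuous weak-measurement signals can certify these premises together with the Hamiltonian. The device is a Markovian black box of arbitrary finite dimension with $3n$ output channels. We assume independent identical runs, that each channel weakly measures some fixed Hermitian operator with efficiency at most $\eta$, and a known bound $\Lambda$ on the size and rate of change of the device's operators. No tensor-product structure, locality or initial state is assumed.

Our passive protocol outputs a finite-range lattice Hamiltonian $\hat H(t)$ and accepts or rejects. It learns and accepts every such Hamiltonian that obeys the speed limit and has bounded coefficients, when the qubits are monitored along the three Pauli axes with efficiency $\eta$ and no other noise. Conversely, after a logarithmic transient, any accepted device is $\epsilon$-close to $n$ such qubits evolving under $\hat H(t)$, up to an isometry and complex conjugation. In particular, its dimension is at least $(1-\epsilon)2^n$, and the joint law of all its later signals is close to the ideal law in total variation. For every fixed measurement strength, however weak, the number of runs, the inverse time resolution and the classical running time are polynomial in $n$, $\Lambda$, $1/\epsilon$ and the duration. The degree is large and depends on that strength. The key step shows that measurement backaction turns few-body consistency relations into a global statement.

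## I. Introduction

Hamiltonian learning is meant to tell us which dynamics a quantum device really performs. Since devices are driven by pulses and ramps, the object of interest is often a trajectory $H(t)$. Stilck França et al. [1] learn local trajectories on constant time intervals from prepare-and-measure experiments. Following the few-qubit experiment of Ref. [2], Jiménez-Rodríguez, Franceschetto, Acín and Pereira [3] reconstruct sparse many-body trajectories from continuous weak measurements. Their protocol inverts the averaged signals of known probe states, and its error bound is informative over short windows.

These guarantees hold within a model. The Hilbert space is that of $n$ qubits, the detectors measure known Pauli operators, and the generator lies in a known family. Recent work on Lindbladian learning [4], Hamiltonian certification [5] and learning with noisy preparation and measurement [6] relaxes parts of this model, but retains the qubits and some trusted operations on them. Yet leakage, hidden defects and readout crosstalk are among the faults that validation should detect. This raises a question about the data collected in Ref. [3]: can the signals themselves prove that the device contains $n$ qubits evolving under $H(t)$?

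Self-testing answers questions of this kind in other settings [7]. Gates and circuits can be certified using several entangled, noncommunicating devices [8]. Single-device tests rely on computational assumptions [9], a dimension bound [10], or chosen sequences of projective measurements [11, 12]. For continuously observed systems, exact identifiability is known given the full quantum state of the output field [13], and signal correlations are used to fit the parameters of a given model [14]. We know of no earlier robust, efficient self-test of many-body dynamics from passively recorded signals.

We give such a test here. It has four features:

1. It uses only signal correlations of constant order, with no state preparation, control or simulation of the dynamics.
2. It learns $H(t)$, so no target has to be supplied.
3. It is sound against devices of any finite dimension, whatever their internal structure.
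4. Its conclusion is global. It controls the joint state of all signals and all qubits in trace distance, at a cost polynomial in the duration.

The difficulty lies in the last point. Low-order correlations show only that the measured operators obey the Pauli relations on the actual state and its few-body excitations. Such information does not in general force an exponentially large Hilbert space, and the single-device test of Chao et al. [12] therefore applies long sequences of operations. A passive observer cannot do this. We show that the backaction does it instead: it drives any accepted device to a state that almost commutes with every measured operator. On such a state, the tested relations extend to excitations of any weight.

Several ingredients are borrowed. The isometry is that of Gowers and Hatami, familiar from tests of the Pauli group [15]. The treatment of complex conjugation follows Ref. [16], and the comparison of monitored evolutions is a form of the overlap equation of Ref. [17]. We also use the decay of relative entropy under local noise, which has been combined with light cones for circuits [18], and Lieb–Robinson decompositions [19].

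The result is not device-independent in the Bell sense, since it assumes the form of the measurement and a speed limit. It requires three monitored axes per qubit, whereas Ref. [3] uses one, and it concerns times longer than the dephasing time. Its cost is far above that of protocols that trust their model.

Section II defines the problem and Sec. III describes the protocol. Section IV states the three structural results behind it, and Sec. V derives the main theorem. Section VI lists open problems. The remaining proofs are in Appendix A.

## II. Preliminaries

We label $n$ sites by distinct points of $\mathbb Z^d$, with the maximum-norm distance. Each site $j$ has three *channels* $a=(j,\alpha)$, $\alpha\in\{x,y,z\}$. For a set of sites $R$, the notation $a\in R$ means that the site of $a$ lies in $R$. The Pauli operator with label $a$ is $\sigma_a$, and the signs $\chi_{ab}$ are defined by $\sigma_a\sigma_b=\chi_{ab}\sigma_b\sigma_a$.

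Throughout, we fix $d$, an integer range $r_0\ge1$, a strength $\Gamma>0$ and an efficiency $\eta\in(0,1]$. A *constant* depends only on these four numbers. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

### A. Black-box devices and continuous weak measurements

**Definition 1 (Device and speed limit).** A *device* consists of a finite-dimensional Hilbert space $\mathcal H$, a state $\rho_0$, Hermitian operators $A_a$, a Hamiltonian $K(t)$ and finitely many jump operators $L_k(t)$, for $t\in[0,T]$. Its average state obeys

$$
\dot\rho_t=\mathcal L_t\rho_t=-i[K(t),\rho_t]+\sum_k\mathcal D[L_k(t)]\rho_t+\frac\Gamma2\sum_a\mathcal D[A_a]\rho_t, \tag{1}
$$

where $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. Its signals are the homodyne records

$$
dy_a=\kappa\langle A_a\rangle_{\rm c}\,dt+dW_a,\qquad \kappa=\sqrt{2\eta\Gamma}, \tag{2}
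$$

where $\langle\cdot\rangle_{\rm c}$ refers to the conditional state and the $W_a$ are independent Wiener processes. Stack the $L_k$ into a column $\mathbf L$. The device obeys the *speed limit* $\Lambda$ if $\|A_a\|,\|K(t)\|,\|\mathbf L(t)\|\le\Lambda$ and $K,\mathbf L$ are $\Lambda$-Lipschitz in $t$.

This is the measurement model of Ref. [3] with every operator unknown. The channel labels are just names, and nothing in the device needs to respect the lattice. The space $\mathcal H$ may include an environment with memory. Since the scale of $A_a$ is unknown, $\Gamma$ only fixes a normalization. Additional signal loss can be absorbed into the $L_k$, so $\eta$ is an upper bound on the true efficiency, and $\eta=1$ assumes nothing about it. Runs are independent and start from the same unknown $\rho_0$.

Let $\mathcal U(t',t)$ be the propagator of Eq. (1), and set

$$
\mathcal J_aX=\tfrac12(A_aX+XA_a),\qquad G=-iK-\tfrac12\sum_kL_k^\dagger L_k .
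$$

The signals on $[t_0,t]$ and the device at time $t$ are jointly described by the linear equation [20]

$$
d\Omega_t=\mathcal L_t\Omega_t\,dt+\kappa\sum_a\mathcal J_a\Omega_t\,dy_a,\qquad \Omega_{t_0}=\rho_{t_0}, \tag{3}
$$

in which $y$ is distributed according to Wiener measure. Then $\operatorname{Tr}\Omega_t$ is the probability density of the physical signals, and $\Omega_t/\operatorname{Tr}\Omega_t$ is the conditional state. We compare joint states by the classical–quantum trace distance

$$
\operatorname{dist}(\Omega,\Omega')=\mathbb E\|\Omega-\Omega'\|_1 ,
$$

with the expectation taken under Wiener measure. Evolution under a common Eq. (3) does not increase this distance. By Duhamel's formula, changing the Hamiltonian by $\delta K$ moves the joint state by at most $2\int\|\delta K\|\,dt$.

### B. Reference devices and complex conjugation

**Definition 2 (Reference device).** A *lattice Hamiltonian* is $H(t)=\sum_Ph_P(t)P$, where $P$ runs over the nonidentity Pauli strings whose support has diameter at most $r_0$, and $|h_P(t)|\le1$. Its *reference device* has $\mathcal H=(\mathbb C^2)^{\otimes n}$, $A_a=\sigma_a$, $K=H$ and no $L_k$. We denote by $\Omega_t[H]$ its joint state when it is maximally mixed at time $t_0$.

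The driven Ising chain of Ref. [3] is an example after a choice of units. Simultaneous monitoring of noncommuting axes has been analyzed for three axes and realized for two [21].

One ambiguity cannot be removed. Complex conjugation of an isolated group of qubits sends $\sigma_y\mapsto-\sigma_y$ and $H\mapsto-H^T$, and leaves the signals unchanged. For $s\in\{\pm1\}^n$, let $\Theta_s$ transpose the qubits with $s_j=-1$. We say that $s$ *cuts* $P$ if $s$ is not constant on the support of $P$. Let $H^s$ be $H$ without the terms cut by $s$.

**Definition 3 (Implementation).** A device *$\epsilon$-implements* $H$ on $[t_0,T]$ if there are an isometry $V:\mathcal H\to(\mathbb C^2)^{\otimes n}\otimes\bigoplus_s\mathcal K_s$, a probability distribution $p(s)$ and states $\gamma_s(t)$ on $\mathcal K_s$ such that, for all $a$ and $t\in[t_0,T]$,

$$
\Big\|\Big(VA_a-\Big[\bigoplus_s\Theta_s(\sigma_a)\otimes\mathbb 1_{\mathcal K_s}\Big]V\Big)\rho_t^{1/2}\Big\|_2\le\epsilon, \tag{4}
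$$

$$
\operatorname{dist}\Big(V\Omega_tV^\dagger,\ \bigoplus_sp(s)\,\Theta_s\big(\Omega_t[H^s]\big)\otimes\gamma_s(t)\Big)\le\epsilon, \tag{5}
$$

$$
\sum_sp(s)\int_{t_0}^T\sum_{P\text{ cut by }s}|h_P(t)|\,dt\le\epsilon. \tag{6}
$$

Equation (4) says that the detectors measure Pauli operators. Equation (5) says that the qubits follow the ideal monitored evolution, while the rest of the device is decoupled from them and from the signals. Equation (6) says that conjugation acts only on groups of qubits that essentially do not interact with the others.

## III. Protocol description

### A. Overview

Products of signal increments give access to products of the maps $\mathcal J_a$. If $A_a^2=\mathbb 1$, then

$$
\mathcal R_a=2\mathcal J_a^2-1
$$

is conjugation by $A_a$. The data therefore simulate the application of a few Pauli operators. We use this to test the Pauli relations and to estimate the coefficients of $H(t)$. A final test, of second order in time, checks that these coefficients account for all of the motion of each $A_a$.

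Set

$$
M=\lceil 2+n+T+\Lambda+1/\epsilon\rceil .
$$

The protocol uses a constant $\ell$, a step $\tau=M^{-C_1}$, a threshold $\zeta=\tau^{C_2}$ and time bins of width $\Delta t=\zeta^3$. The integers $\ell$, $C_2$ and $C_1$ are sufficiently large constants, chosen in this order. **The notation $O(x)$ means a quantity bounded by $M^Cx$, for a constant $C$ independent of $C_1$ and $C_2$.**

### B. From weak-measurement signals to correlators

For a word $w=(a_1,\dots,a_m)$ of channels, write $\mathcal J_w=\mathcal J_{a_1}\cdots\mathcal J_{a_m}$, and likewise for other indexed families. A Pauli string $Q$ of weight $|Q|$ is identified with the word of its factors. At the *grid times* $t\in\tau\mathbb Z\cap[0,T-2\tau]$, define

$$
c_t(v,w)=\operatorname{Tr}\big[\mathcal J_v\,\mathcal U(t+\tau,t)\,\mathcal J_w\rho_t\big],\qquad |v|,|w|\le11\ell. \tag{7}
$$

To estimate this number, assign the letters of $w$, from right to left, to consecutive bins starting at $t$. Assign those of $v$ in the same way starting at $t+\tau$. Multiply the corresponding increments $\Delta y_a/(\kappa\Delta t)$, clip the product as in Appendix A1, and average over runs.

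**Lemma 1 (Correlator estimation).** There is a constant $C$ such that $M^C\log(2/\delta)$ runs determine all correlators (7) to accuracy $\zeta^2$, with probability at least $1-\delta$.

### C. Reconstruction and certification step-by-step

Fix an ordering of the channels. Let $N(a)$ be the set of sites within distance $r_0$ of the site of $a$. For a set of sites $S$, let $\mathcal T_S=\prod_{b\in S}\mathcal J_b^2$. In a reference device, this map replaces the qubits of $S$ by maximally mixed ones.

The following steps are performed at each grid time, with $\mathcal U=\mathcal U(t+\tau,t)$. Every trace is a linear combination of correlators (7) and is evaluated using their estimates.

1. *Transfer coefficients.* For each $a$, each $S\supseteq N(a)$ with $|S|\le\ell$, and each nonidentity Pauli string $Q$ on $N(a)$, compute
$$
u^S_{aQ}=e^{\Gamma\tau(1+|Q|)}\operatorname{Tr}[\mathcal J_a\,\mathcal U\,\mathcal J_Q\mathcal T_S\rho_t]. \tag{8}
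$$

2. *Reconstruction.* For each $P$, choose $a$ with $i[P,\sigma_a]=\pm2Q$ for a Pauli string $Q$. Let $\hat h_P$ be $\pm u^{N(a)}_{aQ}/(2\tau)$, clipped to $[-1,1]$. Keep this value until the next grid time, or until $T$ for the last one. This defines $\hat H(t)$, and we expand $i[\hat H,\sigma_a]=\sum_Qf_{aQ}Q$.

3. *Algebra test.* For $\omega=\rho_t$ and for each $\omega=\mathcal U\mathcal T_S\rho_t$, all $a,b$ and all $|w|\le5\ell$, check that
$$
\big|\operatorname{Tr}[(\mathcal J_a^2-1)^2\mathcal R_w\omega]\big|\le\zeta,\qquad
\big|\operatorname{Tr}[\mathcal J_b\mathcal R_a\mathcal J_b\mathcal R_w\omega]-\chi_{ab}\big|\le\zeta. \tag{9}
$$

4. *Dynamics test.* For all $a$ and $S$ as in step 1, check that
$$
2+\tau^2\sum_Qf_{aQ}^2-2u^S_{a\sigma_a}-2\tau\sum_Qf_{aQ}u^S_{aQ}\le\tau^{5/2}. \tag{10}
$$

The protocol outputs $\hat H$ and accepts if all checks pass.

## IV. From local relations to $n$ qubits

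### A. What the tests establish

Let $\mathfrak A$ be the algebra generated by Hermitian symbols $e_a$ with $e_a^2=1$ and $e_ae_b=\chi_{ab}e_be_a$. The ordered monomials $e_g$, indexed by subsets $g$ of the channels, form a basis. The elements

$$
s_j=-i\,e_{(j,x)}e_{(j,y)}e_{(j,z)}
$$

are central Hermitian involutions. Their joint eigenvalues $s$ split $\mathfrak A$ into $2^n$ copies of the $n$-qubit matrix algebra, and $e_a=\Theta_s(\sigma_a)$ in copy $s$. Extend $Q\mapsto e_Q$ linearly and put $F_a=\sum_Qf_{aQ}e_Q$. For a channel $a$ at site $j$,

$$
i[e_P,e_a]=s_j\,e_{i[P,\sigma_a]} . \tag{11}
$$

On the device, let $B_a=\operatorname{sign}(A_a)$, with $\operatorname{sign}0=1$. These are exact Hermitian involutions. For a polynomial $z$ in the symbols $e_a$, let $z(B)$ be its value at the $B_a$. The *defects* at time $t$ are the operators

$$
\begin{aligned}
&\text{(D1)}\quad A_a-B_a, &&\text{(D2)}\quad B_aB_b-\chi_{ab}B_bB_a,\\
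&\text{(D3)}\quad [B_a,\mathbf L], &&\text{(D4)}\quad [B_a,G]-F_a(B),\\
&\text{(D5)}\quad \hat h_P\,\big(s_i(B)-s_j(B)\big), && i,j\in\operatorname{supp}P,
\end{aligned}
$$

where (D3) is the column of the commutators $[B_a,L_k]$. We measure them on the excitations of a state $\omega$ by

$$
\|X\|_{\omega,m}=\max_{|w|\le m}\|XB_w\omega^{1/2}\|_2 .
$$

**Proposition 1 (Local relations).** Suppose that the estimates have accuracy $\zeta^2$ and that the protocol accepts. Then every defect $X$ at every time $t\in[0,T]$ satisfies $\|X\|_{\rho_t,\ell/2}=O(\tau^{1/8})$.

### B. Extracting the qubits of a region

For a set of sites $R$, let $\mathfrak A_R$ be the subalgebra generated by its channels. Let $\mathcal Q_R=\bigotimes_{j\in R}\mathcal Q_j$ be $\mathfrak A_R$ viewed as a Hilbert space with orthonormal basis $e_g$, on which $e_a$ acts by left multiplication. The map

$$
V_R\psi=8^{-|R|/2}\sum_ge_g^\dagger\otimes B_g\psi \tag{12}
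$$

is an isometry from $\mathcal H$ to $\mathcal Q_R\otimes\mathcal H$. Here $g$ runs over the subsets of the channels of $R$.

For each $P$ that meets $R$, choose a site $j(P)\in R\cap\operatorname{supp}P$ and split $P$ into its factors $P_{\rm in}$ inside $R$ and $P_{\rm out}$ outside. With $\operatorname{Re}X=(X+X^\dagger)/2$, and with sums over these $P$, set

$$
H_R=\sum_P\hat h_P\operatorname{Re}\big(s_{j(P)}(B)B_P\big),\qquad
\tilde H_R=\sum_P\hat h_P\,s_{j(P)}e_{P_{\rm in}}\otimes\operatorname{Re}B_{P_{\rm out}} .
$$

The *$R$-model* is the device on $\mathcal Q_R\otimes\mathcal H$ with Hamiltonian $\tilde H_R+\mathbb 1\otimes(K-H_R)$ and jump operators $\mathbb 1\otimes L_k$. It monitors $e_a\otimes\mathbb 1$ for $a\in R$ and $\mathbb 1\otimes A_a$ otherwise. In this device the qubits of $R$ exist exactly. We mark its operators and states with a tilde.

**Proposition 2 (Extraction).** There is a constant $m_0$ with the following property. Suppose that all defects satisfy $\|X\|_{\rho_t,3|R|+m_0}\le\xi$ for $t\in[t_1,t_2]$. Then, for these $t$ and all words $w$ of length at most three in the channels of $R$,

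$$
\|(e_wV_R-V_RB_w)\rho_t^{1/2}\|_2=O(\xi). \tag{13}
$$

If the device starts at $t_1$ in $\rho_{t_1}$ and the $R$-model starts in $V_R\rho_{t_1}V_R^\dagger$, then also

$$
\operatorname{dist}(V_R\Omega_tV_R^\dagger,\tilde\Omega_t)=O(\xi^{1/2}). \tag{14}
$$

### C. Contraction under backaction

Proposition 1 supplies the hypothesis of Proposition 2 only for regions of constant size. The next result closes this gap. Let $R_m$ denote the set of sites within distance $m$ of a given site $j$.

**Proposition 3 (Contraction).** There are constants $q$ and $r$ such that, for every $j$ and $R=R_r$, the average state of the $R$-model on any interval $[t-q,t]$, from any initial state, obeys

$$
\max_\alpha\big\|[e_{(j,\alpha)},\tilde\rho_t]\big\|_1\le\frac12\sup_{u\in[t-q,t]}\max_{b\in R}\big\|[e_b,\tilde\rho_u]\big\|_1 . \tag{15}
$$

The constants do not depend on $\Lambda$ or on the black box attached to the boundary of $R$. The statement holds for every $\Gamma>0$, including when the interactions are much stronger than the monitoring. It does so because information inside a shrinking light cone decays exponentially in time, while the volume of the cone is only polynomial.

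## V. Error bounds and sample complexity

**Theorem 1 (Learning and self-testing).** Fix $d,r_0,\Gamma,\eta$. There is a constant $C$ such that the following holds for all $n,T,\Lambda\ge1$ and $\epsilon,\delta\in(0,1)$. The protocol uses at most $M^C\log(2/\delta)$ runs and arithmetic operations, and time bins of width at least $M^{-C}$. For every device obeying the speed limit $\Lambda$, with probability at least $1-\delta$:

- **Completeness.** If the device is the reference device of a lattice Hamiltonian $H$, in any initial state, then the protocol accepts and $\sup_{t\in[0,T]}\sum_P|\hat h_P(t)-h_P(t)|\le\epsilon$.
- **Soundness.** Either the protocol rejects, or the device $\epsilon$-implements $\hat H$ on $[t_0,T]$.

The time $t_0\le C\log M$ is fixed in advance, and soundness is asserted when $T\ge t_0$.

*Proof.* The resource bounds follow from Lemma 1, since there are polynomially many checks. We work on the event of that lemma. Completeness is proved in Appendix A3. For soundness, assume acceptance and take $\ell/2\ge3(2r+1)^d+m_0$.

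*Step 1: The state almost commutes with the measured operators.* Let $\beta(t)=\max_a\|[B_a,\rho_t]\|_1$. Fix $t\in[q,T]$ and a site $j$. By Proposition 1, we may apply Proposition 2 to $R=R_r$ on $[t-q,t]$ with $\xi=O(\tau^{1/8})$. Equations (13) and (14) give

$$
\|[e_b,\tilde\rho_u]\|_1=\|[B_b,\rho_u]\|_1+O(\tau^{1/16})
$$

for $b\in R$ and $u\in[t-q,t]$. Since $j$ is arbitrary, Proposition 3 yields

$$
\beta(t)\le\tfrac12\sup_{u\in[t-q,t]}\beta(u)+O(\tau^{1/16}).
$$

Thus $\bar\beta(t)=\sup_{u\in[t,T]}\beta(u)$ satisfies $\bar\beta(t)\le\frac12\bar\beta(t-q)+O(\tau^{1/16})$, and $\bar\beta(0)\le2$. With $t_0=q\lceil\log_2(1/\tau)\rceil$, we obtain $\bar\beta(t_0)=O(\tau^{1/16})$.

*Step 2: The relations hold on long words.* Each $B_a$ is unitary, so $\|B_w\rho_tB_w^\dagger-\rho_t\|_1\le|w|\beta(t)$. Therefore

$$
\|X\|_{\rho_t,m}^2\le\|X\|_{\rho_t,0}^2+m\|X\|^2\beta(t).
$$

All defects have operator norm $O(1)$. For $t\ge t_0$, they are consequently $O(\tau^{1/32})$ on words of length $3n+m_0$. Proposition 2 now applies to $R=[n]$ on $[t_0,T]$, and we take $V=V_{[n]}$.

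As a module, $\mathcal Q_{[n]}=\bigoplus_s\mathbb C^{2^n}\otimes\mathbb C^{2^n}$, with $e_a$ acting as $\Theta_s(\sigma_a)\otimes\mathbb 1$. Put $\mathcal K_s=\mathbb C^{2^n}\otimes\mathcal H$. Equation (13) and (D1) bound the left side of Eq. (4) by $O(\tau^{1/32})$. By Eq. (14), the device is within $O(\tau^{1/64})$ of the $[n]$-model.

*Step 3: Identification of the $[n]$-model.* By Step 1 and Eq. (13), averaging $V\rho_{t_0}V^\dagger$ over conjugation by all $e_g$ changes it by $O(\tau^{1/32})$. The averaged state commutes with $\mathfrak A$, so it has the form $\bigoplus_sp(s)\,2^{-n}\mathbb 1\otimes\gamma_s(t_0)$.

The $[n]$-model conserves $s$. In sector $s$, the factor $\mathcal K_s$ evolves on its own and is not monitored. The qubits have monitored operators $\Theta_s(\sigma_a)$ and Hamiltonian $\sum_P\hat h_Ps_{j(P)}\Theta_s(P)$. If we delete the terms cut by $s$, the two groups of qubits decouple, and the group with $s_j=-1$ follows the transposed reference evolution. The joint state of the qubits and signals is then $\Theta_s(\Omega_t[\hat H^s])$.

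It remains to bound the deleted terms. For $i,j\in\operatorname{supp}P$, conservation of $s$, Eqs. (13) and (14), and (D5) give

$$
\hat h_P(t)^2\,p(s_i\ne s_j)=\tfrac14\hat h_P(t)^2\operatorname{Tr}[(s_i-s_j)^2\tilde\rho_t]=O(\tau^{1/64}).
$$

Hence $|\hat h_P(t)|\,p(s_i\neq s_j)=O(\tau^{1/128})$. Summing and integrating bounds the left side of Eq. (6) by $O(\tau^{1/128})$. The two stability properties stated after Eq. (3) give the same bound for Eq. (5). For $C_1$ large enough, all three errors are at most $\epsilon$. ∎

**Corollary 1 (Signal law and dimension).** If a device $\epsilon$-implements $\hat H$ on $[t_0,T]$, then $\dim\mathcal H\ge(1-\epsilon)2^n$. Moreover, the joint law of its signal increments on $[t_0,T]$ is within total variation distance $2\epsilon$ of the law for the maximally mixed reference device of $\hat H$.

*Proof.* At $t=t_0$, the second state in Eq. (5) has operator norm at most $2^{-n}$ and weight at least $1-\epsilon$ on the range of $V$. This proves the first claim. For the second, take the trace in Eq. (5) at $t=T$, which removes $\Theta_s$, and restore the deleted terms using Eq. (6). ∎

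Without physical assumptions, certifying a sufficiently flat output distribution in total variation takes exponentially many samples [22]. Here polynomially many suffice, and the protocol never computes the distribution that it certifies.

**Main result.** *Under the measurement model and speed limit of Definition 1, passive three-axis monitoring at any fixed strength learns every lattice Hamiltonian $H(t)$ with polynomial resources. After a logarithmic transient, the same data certify the qubits, the detectors and the full monitored evolution, with no bound on the dimension of the device.*

## VI. Conclusion and outlook

Continuous weak-measurement signals contain enough information to validate the model in which a Hamiltonian is learned. Backaction, which limits the useful window for reconstruction from averaged signals, is what makes this validation possible.

The degree of our polynomial is very large and grows as $\Gamma$ decreases, and we have not tried to optimize it. Completeness covers only devices whose sole noise is the monitoring itself, with known efficiency. A test that tolerates and certifies a constant rate of intrinsic noise would be the main step toward experiments. The proof also leaves open non-Hermitian measured operators, fewer monitored axes, and interaction graphs of exponential growth.

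## Appendix A: Details of the error bounds

### 1. Concentration of the correlators

At distinct times $t_1<\dots<t_m$, Eq. (3) gives the correlation formula [14]

$$
\big\langle\dot y_{a_m}(t_m)\cdots\dot y_{a_1}(t_1)\big\rangle=\kappa^m\operatorname{Tr}\big[\mathcal J_{a_m}\mathcal U(t_m,t_{m-1})\cdots\mathcal U(t_2,t_1)\mathcal J_{a_1}\rho_{t_1}\big].
$$

Let $Z$ be the product of increments defined in Sec. III B. Its bins are disjoint, and $\mathcal L_t$ and $\mathcal J_a$ have norm $O(1)$ on trace class. Its mean is therefore $c_t(v,w)+O(\Delta t)$, and this bias is at most $\zeta^2/4$.

Each factor of $Z$ is the sum of a term bounded by $\Lambda$ and a Gaussian of variance $1/(\kappa^2\Delta t)$. Hölder's inequality bounds the second moment of $Z$ by $M^{C'}$ for a constant $C'$. Clipping $Z$ at $\pm4M^{C'}/\zeta^2$ changes its mean by at most $\zeta^2/4$. Hoeffding's inequality and a union bound over at most $(T/\tau)(3n+1)^{22\ell}$ correlators prove Lemma 1. ∎

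### 2. Proof of Proposition 1

We repeatedly use the following *rewriting rule*. Suppose that (D1) and (D2) are at most $\xi$ in $\|\cdot\|_{\omega,m}$. Let $X$ be a polynomial in the $A_a$ and $B_a$ of constant degree $k$, with coefficients of total size $O(1)$, that vanishes in $\mathfrak A$ when both $A_a$ and $B_a$ are replaced by $e_a$. Then

$$
\|X\|_{\omega,m-k}=O(\xi). \tag{A1}
$$

To see this, replace each $A$ by $B$, starting from the right. Then order each monomial by adjacent swaps, using $B_a^2=\mathbb 1$. Each step applies one defect to a word of length at most $m$. The ordered monomials cancel because the $e_g$ are linearly independent.

Fix a grid time $t$.

*Defects (D1) and (D2).* Let $\omega$ be a state for which the exact quantities in Eq. (9) are at most $\zeta'\le1$. Put $\xi_m=\max_a\|A_a-B_a\|_{\omega,m}$ and $\xi_{-1}=0$. We have

$$
\mathcal R_aX=A_aXA_a+\tfrac12\{A_a^2-\mathbb 1,X\},\qquad A_a^2-\mathbb 1=(A_a+B_a)(A_a-B_a).
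$$

Telescoping gives $\|\mathcal R_w\omega-B_w\omega B_w^\dagger\|_1=O(\xi_{m-1})$ for $|w|\le m$. Also, $\operatorname{Tr}[(\mathcal J_a^2-1)^2X]=\operatorname{Tr}[(A_a^2-\mathbb 1)^2X]$ and $(A_a-B_a)^2\le(A_a^2-\mathbb 1)^2$. The first check thus implies

$$
\xi_m^2\le\zeta'+O(\xi_{m-1}),\qquad m\le5\ell .
$$

For $|w|\le5\ell-4$, we may now replace every $A$ by $B$ in the second check, at cost $O(\xi_{5\ell})$. With $\omega'=B_w\omega B_w^\dagger$, its trace becomes $\operatorname{Re}\operatorname{Tr}[(B_aB_b)^2\omega']$, and

$$
\|(B_aB_b-\chi_{ab}B_bB_a)\omega'^{1/2}\|_2^2=2-2\chi_{ab}\operatorname{Re}\operatorname{Tr}[(B_aB_b)^2\omega'] .
$$

Both defects are therefore $O(\zeta'^{\,c})$ in $\|\cdot\|_{\omega,5\ell-4}$, where $c=2^{-5\ell-2}$.

Apply this to $\rho_t$ with $\zeta'=2\zeta$. Since $\mathcal J_b^2=(1+\mathcal R_b)/2$, the operator $\mathcal T_S\rho_t$ is within $O(\zeta^c)$ in trace norm of the state

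$$
\omega_S=8^{-|S|}\sum_gB_g\rho_tB_g^\dagger, \tag{A2}
$$

where $g$ runs over the subsets of the channels of $S$. We can therefore apply the argument again to the state $\mathcal U\omega_S$, with $\zeta'=O(\zeta^c)$. Take $C_2\ge3/c^2$. Then (D1) and (D2) are $O(\tau^3)$ on words of length $5\ell-4$ over $\rho_t$ and over $\mathcal U\omega_S$, and hence on words of length $2\ell-4$ over $\omega_S$.

*Removing the backaction on $S$.* For $b\in S$, conjugation by $B_b$ permutes the terms of Eq. (A2) up to rewriting. Hence $\|[B_b,\omega_S]\|_1=O(\tau^3)$. Let $\mathcal M=\frac\Gamma2\sum_{b\in S}\mathcal D[A_b]$. For Pauli strings $Q,Q'$ on $N(a)$, it follows that, with errors $O(\tau^3)$ in trace norm or absolute value,

$$
\mathcal J_Q\mathcal T_S\rho_t\approx B_Q\omega_S,\qquad
\mathcal M(B_Q\omega_S)\approx-2\Gamma|Q|B_Q\omega_S,\qquad
\operatorname{Tr}[B_Q^\dagger B_{Q'}\omega_S]\approx\delta_{QQ'}. \tag{A3}
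$$

The second relation holds because $e_Q$ anticommutes with exactly $2|Q|$ generators. The third holds because $e_Qe_{Q'}$ anticommutes with some generator when $Q\ne Q'$.

Let $\mathcal U'$ be the propagator over $[t,t+\tau]$ of the Lindbladian $\mathcal L-\mathcal M$. A second-order expansion, using the Lipschitz bound, gives

$$
\mathcal U'=e^{-\tau\mathcal M/2}\,\mathcal U\,e^{-\tau\mathcal M/2}+O(\tau^3).
$$

By Eq. (A3), the exponential on the right multiplies $B_Q\omega_S$ by $e^{\Gamma\tau|Q|}$, up to $O(\tau^3)$.

For the exponential on the left, expand $e^{-\tau\mathcal M^\dagger/2}B_a-e^{\Gamma\tau}A_a$ to second order in $\tau$. The result is a Hermitian polynomial $X$ of degree at most five that vanishes in $\mathfrak A$. Cauchy–Schwarz in a Kraus representation of $\mathcal U$, followed by Eq. (A1), gives

$$
|\operatorname{Tr}[X\,\mathcal U(B_Q\omega_S)]|\le\|X(\mathcal U\omega_S)^{1/2}\|_2=O(\tau^3).
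$$

We conclude that

$$
u^S_{aQ}=\operatorname{Tr}[B_a\,\mathcal U'(B_Q\omega_S)]+O(\tau^3). \tag{A4}
$$

*Defects (D3) and (D4).* Put $Y=B_a+\tau F_a(B)$. For any Kraus representation $\{E_\nu\}$ of $\mathcal U'$, discrete or continuous,

$$
\sum_\nu\|(B_aE_\nu-E_\nu Y)\omega_S^{1/2}\|_2^2
=1+\operatorname{Tr}[Y^\dagger Y\omega_S]-2\operatorname{Re}\operatorname{Tr}[B_a\,\mathcal U'(Y\omega_S)]. \tag{A5}
$$

Since $f_{a\sigma_a}=0$, Eqs. (A3) and (A4) show that this equals the left side of Eq. (10) up to $O(\tau^3)$. It is therefore $O(\tau^{5/2})$.

Use the representation given by expanding $\mathcal U'$ in the number of jumps. The operator with no jump is $E_0=\mathbb 1+\tau G'+O(\tau^2)$, where $G'=G-\frac\Gamma4\sum_{b\notin S}A_b^2$. Thus

$$
B_aE_0-E_0Y=\tau\big([B_a,G']-F_a(B)\big)+O(\tau^2).
$$

All terms on the left of Eq. (A5) are nonnegative, and Eq. (A1) lets us replace $G'$ by $G$. So (D4) is $O(\tau^{1/4})$ on $\omega_S^{1/2}$.

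The operators with one jump $L_k$, at a given time in $[t,t+\tau]$, form a column $\mathbf L(t)+O(\tau)$. Integrating their contribution over the jump time shows that (D3) is $O(\tau^{3/4})$ on $\omega_S^{1/2}$.

Now let $|w|\le\ell-|N(a)|$, and let $S$ consist of $N(a)$ and the sites of $w$. By rewriting, $B_w\rho_t^{1/2}$ is within $O(\tau^3)$ of some $\pm B_g\rho_t^{1/2}$. Moreover, $B_g\rho_tB_g^\dagger\le8^\ell\omega_S$. Hence (D3) and (D4) are $O(\tau^{1/4})$ on $B_w\rho_t^{1/2}$.

*Defect (D5).* Let $i\ne j$ lie in the support of $P$. Choose channels $a$ at $i$ and $b$ at $j$ such that $\sigma_a$ and $\sigma_b$ both anticommute with $P$. Consider the polynomial

$$
z=[F_a,e_b]+[e_a,F_b].
$$

Let $X=[B_a,B_b]$ and $\psi=B_w\rho_t^{1/2}$ with $|w|\le3\ell/4$. The Leibniz rule and (D4) give $z(B)\psi=(XG-GX)\psi+O(\tau^{1/4})$. Therefore

$$
\|z(B)\psi\|_2^2=\langle X^\dagger z(B)\psi,G\psi\rangle-\langle z(B)\psi,GX\psi\rangle+O(\tau^{1/4})=O(\tau^{1/4}),
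$$

because (D2) bounds both inner products. On the other hand, Eq. (11) gives the identity

$$
z\,e_be_a=4i\,(s_i-s_j)\sum_{P'}\hat h_{P'}e_{P'}\quad\text{in }\mathfrak A,
$$

where $P'$ runs over the terms that anticommute with both $\sigma_a$ and $\sigma_b$. Conjugate this identity by $e_Q$, multiply by the commutation sign of $P$ and $Q$, and average over all Pauli strings $Q$ on $N(a)$. Only $P'=P$ survives. After multiplication by $e_P$, this expresses $\hat h_P(s_i-s_j)$ as a bounded combination of terms $e_vze_{v'}$, with $|v|,|v'|$ bounded in terms of $d$ and $r_0$. For $\ell$ large, Eq. (A1) shows that (D5) is $O(\tau^{1/8})$ in $\|\cdot\|_{\rho_t,\ell/2}$.

Finally, on each interval where $\hat H$ is held constant, $\|XB_w\rho_t^{1/2}\|_2^2$ is $O(1)$-Lipschitz in $t$ for every defect $X$. These intervals have length at most $3\tau$, so the bounds extend to all of $[0,T]$. ∎

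### 3. Completeness

In a reference device, the exact quantities in Eq. (9) vanish, so the algebra test passes. Equations (A4) and (A5) hold with $B_a=\sigma_a$, and $\omega_S$ is maximally mixed on $S$. For $Q\neq\sigma_a$, expanding Eq. (A4) gives

$$
u^S_{aQ}=\tau\,2^{-n}\operatorname{Tr}\big(i[H(t),\sigma_a]Q\big)+O(\tau^2).
$$

Distinct strings $P$ produce distinct strings $Q$. Together with the Lipschitz bound, this gives $\hat h_P(t)=h_P(t)+O(\tau)$ at all times.

The channel $\mathcal U'$ is a mixture of unitaries $E$, generated by $H$ and by Pauli flips at random times outside $S$. These flips commute with $\sigma_a$ and with all terms acting on its site. Hence $E^\dagger\sigma_aE=Y+O(\tau^2)$, and Eq. (A5) is $O(\tau^4)$. The left side of Eq. (10) is then $O(\tau^3)$, which is below $\tau^{5/2}$ for $C_1$ large. ∎

### 4. Proof of Proposition 2

Write $V=V_R$. Let $\psi=B_w\rho_t^{1/2}$ with $|w|\le m_0/2$, where $m_0$ is large compared with the weight of any term $P$. The symbol $\approx$ denotes an error $O(\xi)$ in $\|\cdot\|_2$.

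For $a\in R$, write $e_ge_a=\pm e_{g'}$. At most $3|R|$ uses of (D2) give $B_gB_a\psi\approx\pm B_{g'}\psi$, with the same sign. Relabeling the sum in Eq. (12) yields

$$
e_aV\psi\approx VB_a\psi. \tag{A6}
$$

Iterating this relation proves Eq. (13).

Next, suppose that $[X,B_a]$ is $O(\xi)$ on words of length $3|R|+m_0/2$ for all $a\in R$. Moving $X$ through $B_g$ one letter at a time gives

$$
(\mathbb 1\otimes X)V\psi\approx VX\psi. \tag{A7}
$$

By Eq. (A1), this applies to $A_b$, $A_b^2$ and $B_b$ for $b\notin R$. By (D3), it applies to the column $\mathbf L$. It also applies to $G+iH_R$, since Eq. (11) and (D5) show that $i[H_R,B_a]$ acts as $F_a(B)$, which cancels $[B_a,G]$ by (D4).

Equations (A6) and (A7) further give $\tilde H_RV\psi\approx VH_R\psi$. Since $\tilde G=\mathbb 1\otimes(G+iH_R)-i\tilde H_R$, we obtain $\tilde GV\psi\approx VG\psi$.

Now unravel all channels. Let $c_\nu$ run over $\sqrt{\eta\Gamma/2}\,A_a$, $\sqrt{(1-\eta)\Gamma/2}\,A_a$ and $L_k$, and put $G_0=G-\frac\Gamma4\sum_aA_a^2$. With independent Wiener processes $y_\nu$, solve

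$$
d\psi_t=G_0\psi_t\,dt+\sum_\nu c_\nu\psi_t\,dy_\nu,\qquad \psi_{t_1}=\rho_{t_1}^{1/2}.
$$

Then $\mathbb E[\psi_t\psi_t^\dagger]=\rho_t$, and averaging over the unrecorded processes alone gives $\Omega_t$. Let $\varphi_t$ solve the corresponding equation of the $R$-model, with the same processes and with $\varphi_{t_1}=V\psi_{t_1}$. Itô's formula and the identity $\tilde G_0+\tilde G_0^\dagger+\sum_\nu\tilde c_\nu^\dagger\tilde c_\nu=0$ give

$$
\frac{d}{dt}\mathbb E\langle\varphi_t,V\psi_t\rangle
=\mathbb E\langle\varphi_t,(VG_0-\tilde G_0V)\psi_t\rangle
+\sum_\nu\mathbb E\langle\tilde c_\nu\varphi_t,(Vc_\nu-\tilde c_\nu V)\psi_t\rangle .
$$

The error operators act on $\psi_t$, so their mean-square norms are evaluated in the actual state $\rho_t$. By Cauchy–Schwarz and the estimates above, the right side is $O(\xi)$. Both processes have unit mean-square norm, so $\mathbb E\|V\psi_t-\varphi_t\|_2^2=O(\xi)$. Consequently,

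$$
\mathbb E\|V\psi_t\psi_t^\dagger V^\dagger-\varphi_t\varphi_t^\dagger\|_1=O(\xi^{1/2}).
$$

Averaging over the unrecorded processes proves Eq. (14). ∎

### 5. Proof of Proposition 3

In this subsection, constants depend only on $d,r_0,\Gamma$, and no factor of $M$ appears. Let $q>r_0$ be a large integer, and set $r=2q^2+2r_0$ and $m_*=r-r_0$. With $\mathcal E_aX=(X+e_aXe_a)/2$, the generator of the $R$-model has the form

$$
\tilde{\mathcal L}=-i\sum_{\operatorname{supp}P\subseteq R}\hat h_P\,[s_{j(P)}e_P,\,\cdot\,]+\Gamma\sum_{a\in R}(\mathcal E_a-1)+\mathcal N,
$$

where the Lindbladian $\mathcal N$ acts trivially on the sites of $R_{m_*}$. We denote its propagator by $\tilde{\mathcal U}$ and shift the time interval to $[0,q]$.

*Entropy tools.* The $\mathcal E_a$ commute. Their product $\mathcal E_{R_m}$ over $a\in R_m$ is the trace-preserving conditional expectation onto the commutant of $\mathfrak A_{R_m}$. With $\mathsf S$ the von Neumann entropy, define

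$$
I_m(\rho)=D(\rho\,\|\,\mathcal E_{R_m}\rho)=\mathsf S(\mathcal E_{R_m}\rho)-\mathsf S(\rho).
$$

This is the minimal relative entropy from $\rho$ to a state in that commutant. It is convex, nondecreasing in $m$, and at most $3|R_m|\log2$. It is invariant under unitaries in $\mathfrak A_{R_m}$ and does not increase under channels that act trivially on $R_m$. Telescoping over the channels and using data processing gives

$$
I_m(\rho)\le\sum_{a\in R_m}\big[\mathsf S(\mathcal E_a\rho)-\mathsf S(\rho)\big]. \tag{A8}
$$

Winter's continuity bound [23, Lemma 7] states that, if $\|\rho-\rho'\|_1=2x$, then $|I_m(\rho)-I_m(\rho')|\le x\sup I_m+(1+x)h_2(x/(1+x))$, where $h_2$ is the binary entropy. In particular,

$$
|I_m(\rho)-I_m(\rho')|\le Cr^d\|\rho-\rho'\|_1^{1/2}. \tag{A9}
$$

*Locality tool.* We use the Lieb–Robinson bound in the following form [19]. Let $W$ be the propagator, over a time at most one, of a time-dependent Hamiltonian on a subset of $\mathbb Z^d$ with range $r_0$ and bounded interaction strength per site. Let $W'$ be obtained by deleting all terms that meet a set $R'$. If the support of $X$ has diameter at most $r_0$ and lies at distance at least $k$ from $R'$, then

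$$
\|WXW^\dagger-W'XW'^\dagger\|\le Ce^{-k}\|X\| .
$$

The bound also holds in the presence of instantaneous single-site unitaries, which can be removed by an interaction picture.

*Step 1: Factorization over a short time.* Fix $q\le m\le m_*$ and an interval $[u,v]$ of length at most one. Represent the dissipators in $R_m$ by *kicks*: each $e_a$ is applied at the times of an independent Poisson process of rate $\Gamma/2$. Let $W(v,u)\in\mathfrak A_{R_m}$ be the random unitary generated by these kicks and by the terms contained in $R_m$.

The rest of the generator consists of a Hamiltonian $H_\partial$, made of the terms crossing the boundary of $R_m$, and a Lindbladian $\mathcal N'$ acting trivially on $R_m$. For fixed kicks, the evolution equals conjugation by $W(v,u)$ followed by the channel generated by

$$
-i\big[W(v,t)H_\partial(t)W(v,t)^\dagger,\ \cdot\ \big]+\mathcal N'_t,\qquad t\in[u,v].
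$$

In this expression, replace $W$ by the unitary generated only by the terms and kicks in the shell $R_m\setminus R_{m-q}$. Call the resulting channel $\mathcal C$. The Lieb–Robinson bound and Duhamel's formula give, for Hermitian $X$,

$$
\big\|\tilde{\mathcal U}(v,u)X-\mathbb E_{\rm kicks}\,\mathcal C(WXW^\dagger)\big\|_1\le\lambda\|X\|_1,\qquad \lambda=Cr^de^{-q}. \tag{A10}
$$

The channel $\mathcal C$ acts trivially on $R_{m-q}$ and depends only on the kicks in the shell. With $\lambda'=Cr^d\lambda^{1/2}$, the properties of $I_m$ and Eq. (A9) imply

$$
I_{m-q}\big(\tilde{\mathcal U}(v,u)\rho\big)\le I_m(\rho)+\lambda'. \tag{A11}
$$

This derivation allows any evolution outside $R_m$ in place of $\mathcal N'$, including prescribed kicks.

*Step 2: Decay inside a shrinking region.* Let $2q\le m\le m_*$, and consider a unit interval, written as $[0,1]$. Fix the kicks in the shell. Let $\omega_u$ be the average of $W(u,0)\rho W(u,0)^\dagger$ over the kicks in $R_{m-q}$.

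The state $\mathcal E_{R_m}\omega_u$ is constant in $u$, and unitary evolution preserves entropy. By concavity, the derivative of $\mathsf S$ at $\omega_u$ in the direction $\mathcal E_a\omega_u-\omega_u$ is at least $\mathsf S(\mathcal E_a\omega_u)-\mathsf S(\omega_u)$. Equation (A8) therefore yields

$$
I_m(\omega_1)+\Gamma\int_0^1I_{m-q}(\omega_u)\,du\le I_m(\rho).
$$

This holds first for $\rho$ of full rank, and then for all $\rho$ by continuity.

Apply Eq. (A11), at radius $m-q$, to the evolution from $\omega_u$ to $\omega_1$. It gives $I_{m-q}(\omega_u)\ge I_{m-2q}(\omega_1)-\lambda'$. Since also $I_m(\omega_1)\ge I_{m-2q}(\omega_1)$, we find

$$
I_{m-2q}(\omega_1)\le\frac{I_m(\rho)}{1+\Gamma}+\lambda' .
$$

Because $\mathcal C$ depends only on the shell kicks, Eq. (A10) shows that $\tilde{\mathcal U}(1,0)\rho$ is within $\lambda$ of the shell average of $\mathcal C\omega_1$. Convexity, data processing and Eq. (A9) give

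$$
I_{m-2q}\big(\tilde{\mathcal U}(1,0)\rho\big)\le\frac{I_m(\rho)}{1+\Gamma}+2\lambda' .
$$

Iterate this $q$ times starting from $m_*$, and apply Pinsker's inequality. After splitting a Hermitian $X$ into positive and negative parts, we obtain

$$
\|(1-\mathcal E_{\{j\}})\tilde{\mathcal U}(q,0)X\|_1\le\theta\|X\|_1,\qquad
\theta^2=Cr^d(1+\Gamma)^{-q}+4q\lambda'. \tag{A12}
$$

*Step 3: From decay to contraction.* Let $\beta_*=\sup_{u\in[0,q]}\max_{b\in R}\|[e_b,\tilde\rho_u]\|_1$, and put $\mathcal E=\mathcal E_{R_{m_*}}$. Duhamel's formula gives

$$
\tilde\rho_q=\mathcal E\tilde\rho_q+\tilde{\mathcal U}(q,0)(1-\mathcal E)\tilde\rho_0+\int_0^q\tilde{\mathcal U}(q,u)X_u\,du,\qquad
X_u=(\tilde{\mathcal L}_u\mathcal E-\mathcal E\tilde{\mathcal L}_u)\tilde\rho_u .
$$

Apply $1-\mathcal E_{\{j\}}$. The first term vanishes. Since $\|(1-\mathcal E)\tilde\rho_0\|_1\le Cr^d\beta_*$, Eq. (A12) bounds the second by $Cr^d\theta\beta_*$.

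Only the Hamiltonian terms crossing the boundary of $R_{m_*}$ contribute to $X_u$. Each is, up to a scalar of modulus at most one, a product of a bounded number of generators in $R$. Moreover, $\|[e_b,\mathcal E\tilde\rho_u]\|_1\le\|[e_b,\tilde\rho_u]\|_1$. Hence $\|X_u\|_1\le Cr^d\beta_*$. These terms lie outside $R_{2q^2}$, so $X_u$ commutes with $\mathfrak A_{R_{2q^2}}$.

The approximating channel in Eq. (A10) maps the commutant of $\mathfrak A_{R_m}$ into that of $\mathfrak A_{R_{m-q}}$. Using it on at most $q$ consecutive intervals shows that

$$
\|(1-\mathcal E_{\{j\}})\tilde{\mathcal U}(q,u)X_u\|_1\le2q\lambda\|X_u\|_1 .
$$

Altogether,

$$
\|[e_{(j,\alpha)},\tilde\rho_q]\|_1\le2\|(1-\mathcal E_{\{j\}})\tilde\rho_q\|_1\le Cr^d(\theta+q^2\lambda)\,\beta_* .
$$

The radius $r$ is polynomial in $q$, whereas $\theta$ and $\lambda$ decay exponentially in $q$. For a sufficiently large constant $q$, the prefactor is at most $1/2$. ∎

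## References

[1] D. Stilck França, T. Möbus, C. Rouzé and A. H. Werner, arXiv:2510.08500.

[2] K. Siva et al., PRX Quantum **4**, 040324 (2023).

[3] J. Jiménez-Rodríguez, G. Franceschetto, A. Acín and L. Pereira, *Rigorous Time-dependent Hamiltonian Learning via Continuous Weak Measurements*, arXiv:2607.16047.

[4] I. Arad, Z. Chen, N. Guo, P. Rebentrost and Z. Yu, arXiv:2606.20535; L. Lewis, E. Tang and J. Wright, arXiv:2606.30358.

[5] S. T. Flammia et al., arXiv:2603.26655; A. Bluhm et al., arXiv:2603.29809.

[6] S. T. Flammia, S. D. Sinha and Y. Tong, arXiv:2609.35265.

[7] D. Mayers and A. Yao, Quantum Inf. Comput. **4**, 273 (2004).

[8] F. Magniez, D. Mayers, M. Mosca and H. Ollivier, *Self-testing of quantum circuits*, ICALP (2006); B. W. Reichardt, F. Unger and U. Vazirani, Nature **496**, 456 (2013); P. Sekatski, J.-D. Bancal, S. Wagner and N. Sangouard, Phys. Rev. Lett. **121**, 180505 (2018).

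[9] T. Metger and T. Vidick, Quantum **5**, 544 (2021).

[10] J. Nöller, N. Miklin, M. Kliesch and M. Gachechiladze, *Classical certification of quantum gates under the dimension assumption*, arXiv:2401.17006.

[11] K. Bharti et al., Phys. Rev. Lett. **122**, 250403 (2019).

[12] R. Chao, B. W. Reichardt, C. Sutherland and T. Vidick, *Overlapping qubits*, ITCS (2017).

[13] M. Guţă and J. Kiukas, J. Math. Phys. **58**, 052201 (2017); H. I. Nurdin and M. Guţă, arXiv:2205.11977.

[14] A. Tilloy, Phys. Rev. A **98**, 010104(R) (2018); P. Guilmin, P. Rouchon and A. Tilloy, arXiv:2410.11955.

[15] W. T. Gowers and O. Hatami, Sb. Math. **208**, 1784 (2017); A. Natarajan and T. Vidick, *A quantum linearity test for robustly verifying entanglement*, STOC (2017).

[16] M. McKague and M. Mosca, *Generalized self-testing and the security of the 6-state protocol*, TQC (2010); J. Bowles, I. Šupić, D. Cavalcanti and A. Acín, Phys. Rev. A **98**, 042336 (2018).

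[17] S. Gammelmark and K. Mølmer, Phys. Rev. Lett. **112**, 170401 (2014).

[18] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, arXiv:quant-ph/9611028; A. Müller-Hermes, D. Stilck França and M. M. Wolf, J. Math. Phys. **57**, 022202 (2016); J. Nelson, J. Rajakumar and M. J. Gullans, *Limitations of noisy geometrically local quantum circuits*, preprint (2025).

[19] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972); J. Haah, M. B. Hastings, R. Kothari and G. H. Low, arXiv:1801.03922; B. Nachtergaele, R. Sims and A. Young, J. Math. Phys. **60**, 061101 (2019).

[20] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case* (Springer, 2009).

[21] R. Ruskov, A. N. Korotkov and K. Mølmer, Phys. Rev. Lett. **105**, 100506 (2010); S. Hacohen-Gourgy et al., Nature **538**, 491 (2016).

[22] D. Hangleiter, M. Kliesch, J. Eisert and C. Gogolin, Phys. Rev. Lett. **122**, 210502 (2019).

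[23] A. Winter, Commun. Math. Phys. **347**, 291 (2016).
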